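# Optimal Dynamic Treatment Rules That Forget a Covariate

Claude

*Autonomous unpublished manuscript*

Consider a sequentially randomized trial with two treatment decisions. The investigator chooses the covariates that each decision may use: $V(0)$ for the first, and $V(1)$, together with the first treatment, for the second. The best rule of this form is called $V$-optimal, and the regret of any other rule is its shortfall in mean outcome. Luedtke and van der Laan (2018), cited below as LvdL, obtain confidence intervals for the $V$-optimal mean outcome when the estimated rule has regret $o_P(n^{-1/2})$. They derive such fast rates from smoothness and margin conditions, assuming that $V(1)$ includes $V(0)$ or that the omitted covariates are irrelevant. An ordinary protocol can violate both assumptions: at each visit, treat according to age and the current value of a biomarker. The second decision then retains age and forgets the first biomarker reading.

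We ask what becomes of the fast rates when the rule forgets. Earlier work, reviewed in the last section, relies on backward induction or on a class of rules of limited complexity. We use neither. The cost of forgetting turns out to be governed by the number of covariates that are *retained*.

Suppose that the two decisions share $p$ covariates, that the longer list has $q$ further ones, and that the law has smoothness $s$. Under the usual margin exponent of one, and apart from one boundary case, we show that the minimax regret has exact order
$$n^{-s/(2s+p)}+n^{-2s/(2s+p+q)}.$$
The second term is the familiar fast rate. The first is due to forgetting, and no margin exponent removes it. If $p=0$, root-$n$ inference survives under the same smoothness as for nested rules. If $p\ge1$, it is impossible for every $s$, even though the optimal mean outcome remains pathwise differentiable.

We also treat any number of time points with arbitrary covariate lists. Under a strong margin condition the minimax regret is again of order $n^{-s/(2s+p)}$, where $p$ is now the largest overlap between two lists that are not nested.

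## 1 Estimation Problem Without Nested Covariates

We observe $n$ independent copies of $O=(W,X,A(0),Z,A(1),Y)\sim P$, listed in time order. Treatments are binary, $Y\in[0,1]$, and there is no censoring. The product $g(O)$ of the two randomization probabilities is known, and is bounded away from zero for all treatment sequences. We take
$$V(0)=(W,X),\qquad V(1)=(W,Z),$$
with $W\in[0,1]^p$, $X\in[0,1]^{q_0}$ and $Z\in[0,1]^{q_1}$. We allow $p=0$ and $q_1=0$, but require $q_0\ge1$, so that something is forgotten. Put $q=\max(q_0,q_1)$ and $L=(W,X,Z)$.

Let $f_a$ be the $g$-computation density of $L$ when $A(0)$ is set to $a$, and assume $1/2\le f_a\le2$. Define
$$F_{ab}(l)=f_a(l)\,E[Y\mid L=l,\ A=(a,b)],\qquad \xi_{ab}=I\{A=(a,b)\}\,Y/g(O).$$
The variables $\xi_{ab}$ are bounded, and for bounded $\phi$,
$$E[\xi_{ab}\phi(L)]=\int F_{ab}\phi,\qquad E[\xi_{ab}^2\phi(L)^2]\le C\int\phi^2.\tag{1}$$
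Integrals and the set size $|\cdot|$ refer to Lebesgue measure. The positive constants $c,C$ depend only on the model and may change between occurrences.

A rule $d=(u,v_0,v_1)$ gives treatment $a=u(w,x)$ and then treatment $v_a(w,z)$. With $c_d(a,b,l)=I\{u(w,x)=a,\ v_a(w,z)=b\}$, set
$$\Psi_d(P)=\sum_{a,b}\int F_{ab}\,c_d,\qquad \Psi(P)=\sup_d\Psi_d(P),\qquad \operatorname{dist}(d,d')=\sum_{a,b}\int|c_d-c_{d'}|.$$
The mean outcome $\Psi_d$ is affine in each of $u,v_0,v_1$. Its gradients are the blip functions
$$\begin{aligned}B^d(w,x)&=\int\{F_{1,v_1(w,z)}-F_{0,v_0(w,z)}\}(w,x,z)\,dz,\\ B^d(w,a,z)&=\int I\{u(w,x)=a\}\,(F_{a1}-F_{a0})(w,x,z)\,dx.\end{aligned}$$
When there is no $X$, these are, at the backward-induction optimum, the blips of LvdL multiplied by a density, with the second set to zero on the unused arm. When $X$ is present, each blip depends on the other decision, and backward induction has nowhere to start.

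Let $\Omega$ be the disjoint union of $[0,1]^{q_0}$ and two copies of $[0,1]^{q_1}$, indexed by $a$. Both $d$ and $B^d$ are functions on $[0,1]^p\times\Omega$. Call a point $(w,a,z)$ *inactive* if $u(w,\cdot)\ne a$ almost everywhere, and call all other points *active*. An optimal rule $d^*$, with blip $B^*$, satisfies $(2d^*-1)B^*=|B^*|$ almost everywhere.

We combine the margin and nonexceptional law conditions of LvdL by requiring that some optimal rule satisfy
$$\big|\{\text{active points with }|B^*|\le t\}\big|\le C_Mt^\beta\qquad\text{for all }t>0.\tag{MA}$$
Blips with a bounded density near zero give $\beta=1$.

The model $\mathcal M(s,\beta)$ consists of the laws above that satisfy (MA) and whose functions $F_{ab}$ have Hölder-$s$ norm at most $C_H$ on each of the cubes obtained by halving every axis. Allowing jumps at $1/2$ lets a coordinate carry a binary covariate, and lets a blip change sign without passing through zero. For the lower bounds, $C_H$ and $C_M$ are sufficiently large fixed constants.

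## 2 Minimax Regret of an Estimated $V$-Optimal Rule

Put
$$\rho=\frac{s}{2s+p},\qquad \mathcal I=\left[\frac{q^2}{s(2s+q)},\ \frac{2qs}{(2s+q)(s+p)}\right].$$
The interval $\mathcal I$ is empty if $q(s+p)>2s^2$. It is always contained in $(0,1]$, and it contains $1$ only when $p=0$ and $q=2s$.

**Theorem 1.** *Let $s>0$ and $\beta\in(0,1]\setminus\mathcal I$. Then*
$$\inf_{\hat d}\ \sup_{P\in\mathcal M(s,\beta)}E_P\big[\Psi(P)-\Psi_{\hat d}(P)\big]\ \asymp\ n^{-s/(2s+p)}+n^{-s(1+\beta)/(2s+p+q)}.\tag{2}$$
*The upper bound also holds for every $\beta>1$. The lower bound $cn^{-s/(2s+p)}$ holds for every $\beta>0$, and even if all blips are bounded away from zero.*

For nested lists, the supremum-norm argument in Theorem 22.5 of LvdL gives the second term, up to a logarithm, without the first.

### 2.1 Source of the First Term

Write $\tilde a=2a-1$ and $\tilde b=2b-1$. Let $\chi(x)$ be either $2x_1-1$ or its sign. Under $P_\theta$, let $f_a\equiv1$ and let $Y$ be Bernoulli with mean
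$$\tfrac12+\kappa\,\tilde b\,\chi(x)+\theta(w)\,\tilde a\tilde b,\tag{3}$$
where $\kappa=1/8$ and $\theta$ has Hölder-$s$ norm at most $1/8$.

The second treatment should match the sign of $\chi(X)$. Since $X$ is forgotten, the first treatment must record that sign, and it can do so in two ways. The function $\theta$ decides which is better. With $\sigma=\operatorname{sgn}\theta$ and $\operatorname{sgn}0=1$, the rule
$$\tilde a=\sigma(w)\operatorname{sgn}\chi(x),\qquad \tilde b=\sigma(w)\,\tilde a$$
maximizes (3) pointwise. Hence $\Psi(P_\theta)=\frac12+\kappa\int|\chi|+\int|\theta|$, and a rule that assigns $(\tilde a,\tilde b)$ has regret
$$2\int\Big[\kappa|\chi|\,I\{\tilde b\ne\operatorname{sgn}\chi\}+|\theta|\,I\{\tilde a\tilde b\ne\sigma\}\Big].\tag{4}$$

The optimal rule uses both arms at every $w$. Its blips have absolute values $2\kappa|\chi|$ and $\kappa\int|\chi|+|\theta|$. Thus (MA) holds for $\beta\le1$ with the linear $\chi$, and for all $\beta$ with its sign, *however small $\theta$ is*. The two ways of recording the sign differ at both time points, so no blip detects that they are nearly tied.

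The main content of Theorem 1 is that joint changes of the two decisions can cause nothing worse than this $p$-dimensional problem.

### 2.2 Description of the Estimator

We use two independent samples of size $n$, which affects only constants. The rule is constructed separately at each $w$, and we often suppress $w$.

A *section* is a function $e:\Omega\to\{0,1\}$, such as $d_w=d(w,\cdot)$. We define $c_e$ and dist for sections by omitting the integral over $w$, so that $\operatorname{dist}(e,e')\le2\|e-e'\|_1$. We have $\Psi_d=\int G_w(d_w)\,dw$, where
$$G(e)=G(0)+\langle\ell,e\rangle+\tfrac12\langle e,He\rangle,\qquad B^e=\ell+He.$$
Here $H$ is the self-adjoint operator on $L^2(\Omega)$ whose kernel is $\tilde a(F_{a1}-F_{a0})(w,x,z)$ between $x$ and $(a,z)$, and zero otherwise.

For dyadic $h\le1/2$, consider the orthogonal projection in $L^2[0,1]$ onto piecewise polynomials of degree less than $s$ on intervals of length $h$. Let $K_h$ be the product of its kernels over the coordinates in question. In dimension $k$, $K_h$ is bounded by $Ch^{-k}$ and vanishes unless its arguments lie in the same cube of the grid. It reproduces our Hölder functions with uniform error $Ch^s$.

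Put $\epsilon=n^{-s/(2s+p+q)}$. Since $\beta\notin\mathcal I$, we can fix $\gamma\in(2q/(2s+q),\,2)$ such that
$$\beta>\gamma s/(s+p)\qquad\text{or}\qquad\beta+\gamma<q/s.\tag{5}$$
Let $C_1,C_2\ge1$ be large constants. Set $\tau_j=2^{-j}$ for $0\le j\le J$, where $J$ is the largest index with $\tau_J\ge\max\{2C_1\epsilon,\ n^{-1/(2+\beta)}\}$.

**Step 1: menus.** From the first sample compute $\hat F_{ab}(l)=P_n[\xi_{ab}K_h(l,L)]$ with $h^s\asymp\epsilon$. Let $\hat H$ and $\hat B^e$ be the corresponding plug-in estimates. Define the signed blip and the *defect* of a section by
$$\hat m^e=(2e-1)\hat B^e,\qquad D_\tau(e)=\int_\Omega(\tau-\hat m^e)_+.$$
Call $e$ and $e'$ *$\tau$-close* if $\delta=e-e'$ satisfies
$$|\langle\delta,\hat H\delta\rangle|\le\tau\|\delta\|_1+\tau^{1+\beta}.$$

For each $\tau=\tau_j$, start from a fixed countable list of sections that is dense in $L^1$ among all sections. Select the first remaining section whose defect is within $\tau^{1+\beta}$ of the infimum over those remaining, and delete every section $\tau$-close to it. Repeat until nothing remains or $\lceil\exp(C_2\tau^{-\gamma})\rceil$ sections have been selected.

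The menu $\mathcal E_j$ consists of the selected sections and two more. For each $a$, we add the section with $u\equiv a$, $v_{1-a}\equiv0$ and $v_a=I\{\int(\hat F_{a1}-\hat F_{a0})\,dx>0\}$.

**Step 2: selection.** Put $\lambda_j=(\tau_j^{-\beta-\gamma}/n)^\rho$, which is at most $1$. Choose dyadic $h_j\asymp\lambda_j^{1/s}$, with a small proportionality constant. From the second sample compute
$$\hat G_j(e)=\sum_{a,b}P_n\big[\xi_{ab}K_{h_j}(w,W)\,c_e(a,b,X,Z)\big].$$
Let $\mathcal E_{-1}=\{0\}$. Among chains $e_j\in\mathcal E_j$, let $(\hat e_j)$ be the first maximizer of
$$\sum_{j=0}^J\Big\{\hat G_j(e_j)-\hat G_j(e_{j-1})-2\lambda_j\operatorname{dist}(e_j,e_{j-1})\Big\},$$
and set $\hat d_w=\hat e_J$. All choices are first elements of countable lists, so $\hat d$ is jointly measurable in the data and the covariates.

The menus are small by construction. The next lemma says that they nevertheless contain good approximations to the optimal rule.

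**Lemma 1.** *Let $P\in\mathcal M(s,\beta)$. There are events $E_w$ with $\Pr(E_w^c)\le C/n$, and random variables $\Gamma_j(w)\ge\tau_j^{1+\beta}$ with $\int E\,\Gamma_j(w)\,dw\le C\tau_j^{1+\beta}$, such that the following holds for almost every $w$. On $E_w$, each menu $\mathcal E_j$, $0\le j\le J$, contains a section $e_j$ with*
$$\operatorname{dist}(e_j,d_w^*)\le C\Gamma_j/\tau_j,\qquad G(d_w^*)-G(e_j)\le C\Gamma_j.$$

## 3 Statistical Inference for the Mean Outcome Under the $V$-Optimal Rule

Call $P$ *well separated* if $\Psi_{d_k}(P)\to\Psi(P)$ implies $\operatorname{dist}(d_k,d^*)\to0$. This is the usual identifiability condition of M-estimation. It imposes no curvature.

**Theorem 2.** *At a well separated $P\in\mathcal M(s,\beta)$, the parameter $\Psi$ is pathwise differentiable in the nonparametric model with known $g$, with the same derivative as $\Psi_{d^*}$. Moreover:*

*(a) Suppose $p=0$, $\beta=1$ and $q<2s$. At every well separated $P\in\mathcal M(s,1)$, the estimator of Sect. 2.2 satisfies $\operatorname{dist}(\hat d,d^*)=o_P(1)$ and $\Psi(P)-\Psi_{\hat d}(P)=o_P(n^{-1/2})$.*

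*(b) Suppose $p\ge1$. Let $s,\beta>0$ and $\rho'>s/(2s+p)$. For every sequence of estimators $\psi_n$ there is a fixed, well separated $P\in\mathcal M(s,\beta)$ at which $\psi_n-\Psi(P)$ is not $O_P(n^{-\rho'})$. In particular, no estimator is root-$n$ consistent at all such laws.*

In case (a), $\hat d$ meets both requirements that LvdL place on the estimated rule: convergence in their Theorem 22.4, and the rate (22.8). That part of their argument does not use nesting. Their CV-TMLE is therefore asymptotically linear for $\Psi(P)$ under their conditions on the outcome regressions. For rules that use only the current value of one biomarker, $s>1/2$ suffices.

Adding age to both decisions puts us in case (b). There no rule estimator satisfies (22.8) at all well separated laws, since evaluating it on a held-out sample would estimate $\Psi(P)$ at the root-$n$ rate. The same hold-out estimator, applied to $\hat d$, shows that the exponent in (b) is sharp whenever $\beta\notin\mathcal I$ and the first term of (2) dominates.

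## 4 Rules with More Than Two Time Points

Now let there be treatments at times $1,\dots,T$, and let $L\in[0,1]^D$ collect all covariates. Decision $t$ uses the earlier treatments and a set $S_t$ of coordinates measured before it. Define $f_a$, $F_a$ and $\xi_a$ for $a\in\{0,1\}^T$ as before, with the same density, smoothness and randomization assumptions. Then
$$\Psi_d=\sum_a\int F_a\prod_tI_t,\qquad I_t(a,l)=I\{d_t(a_1,\dots,a_{t-1},l_{S_t})=a_t\}.$$

Let $\mathcal N_t$ consist of all times $r>t$, together with the times $r<t$ for which $S_r\not\subset S_t$. The blip at time $t$ is
$$B_t^d=\sum_{a_t,\dots,a_T}(2a_t-1)\int F_a\prod_{r\in\mathcal N_t}I_r\ dl_{S_t^c}.$$
A point is active at time $t$ if $\pi_t=\int\prod_{r\in\mathcal N_t,\,r<t}I_r\,dl_{S_t^c}$ is positive. These definitions reduce to those of Sect. 1 for two lists that are not nested, and to the backward-induction blips when all lists are nested.

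The margin condition is that some optimal rule satisfy
$$\big|\{\pi_t>0,\ (2d_t^*-1)B_t^{d^*}\le\tau\}\big|\le C_M\tau^\beta$$
for all $t$, all earlier treatments and all $\tau>0$.

**Theorem 3.** *Suppose that $S_t\not\subset S_r$ for some $t<r$, and let*
$$p=\max\{\operatorname{card}(S_t\cap S_r):\ t<r,\ S_t\not\subset S_r\}.$$
*If $\beta\ge4T+D/\min(s,1)$, the minimax regret has exact order $n^{-s/(2s+p)}$.*

Only pairwise overlaps matter. A rule that uses the last $k<T$ readings of a biomarker has $p=k-1$. For a contrasting example, let $T\ge3$ and give each pair of decisions its own shared baseline covariate. Each decision then uses $T-1$ covariates, all of them shared, and yet $p=1$.

## 5 Discussion

Shortening a covariate list is usually regarded as a way to make the optimal rule easier to estimate. Our results show that it also changes what a margin condition guarantees. Once the lists are not nested, two very different rules can be nearly tied although each decision, taken alone, is clear-cut. Such ties may vary freely with the shared covariates, and the upper bounds show that this accounts for the whole additional cost. Inference for the data-adaptive parameter of LvdL needs no regret rate, so it remains available whenever the estimated rule converges.

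Some cases remain open. With two time points we have not determined the rate for $\beta\in\mathcal I$ or for $1<\beta<q/(2s+p)$. With more time points we treat only large $\beta$. Because the second blip is weighted by the share of subjects on its arm, (MA) also limits how often that share is small but positive. Finally, our estimators use the constants of the model and the known $g$, and they are not designed to be computationally efficient.

## 6 Proofs

We use Bernstein's inequality in the following form. Let $U$ be the centred average of $n$ i.i.d. terms that are bounded by $M$ and have variance at most $v$. Then $|U|\le\sqrt{2vy/n}+My/n$ with probability at least $1-2e^{-y}$.

Suppose $U_1,\dots,U_N$ are such averages, with $v=M\eta_k$, and let $0<\lambda\le1$. The bound is then at most $\lambda\eta_k+2My/(n\lambda)$. A union bound and integration in $y$ give
$$E\max_{k\le N}\,(|U_k|-\lambda\eta_k)_+\le\frac{CM\log(2N)}{n\lambda}.\tag{6}$$

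*Proof (Lemma 1).* Write $e^*=d_w^*$ and $\zeta=\hat B^{e^*}-B^*$, and define
$$\Gamma_j=\tau_j^{1+\beta}+\int_{\text{active}}(\tau_j+2|\zeta|-|B^*|)_+.$$

*The mean of $\Gamma_j$.* At each point, $\hat B^{e^*}$ has bias $O(\epsilon)$. By (1), it is an average of terms whose size and variance are at most $Ch^{-p-q}\asymp n\epsilon^2$. Bernstein's inequality gives $\Pr(|\zeta|>t)\le Ce^{-ct/\epsilon}$. Since $\tau_j\ge\epsilon$,
$$E(\tau_j+2|\zeta|-|B^*|)_+\le C\int_0^\infty I\{|B^*|\le t\}\,e^{-ct/\tau_j}\,dt.$$
Integrating over active points and using (MA) gives $\int E\,\Gamma_j\,dw\le C\tau_j^{1+\beta}$.

*The event $E_w$.* Let $E_w$ be the event that
$$|\langle\delta,(\hat H-H)\delta\rangle|\le C_1\epsilon\|\delta\|_1\qquad\text{whenever }|\delta|\le1.\tag{7}$$
The bias contributes at most $C\epsilon\|\delta\|_1^2\le C\epsilon\|\delta\|_1$. The random part is a bounded number of terms
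$$(P_n-P)\big[\xi_{ab}K_h(w,W)\,(K_h\phi)(X)\,(K_h\phi')(Z)\big],$$
where $\phi,\phi'$ are components of $\delta$ and $K_h\phi$ is the projection of $\phi$.

Expand $K_h\phi$ in rescaled Legendre polynomials on each cube. This writes it as a bounded number of products of a fixed bounded function and a step function. Each step function is bounded by $1$ and has $L^1$ norm at most $\|\phi\|_1$. Do the same for $\phi'$, and integrate over the level sets of the positive and negative parts of the step functions. It then suffices to prove the bound $C\epsilon(|Q|+|Q'|)$ when the step functions are indicators of nonempty unions of cubes $Q,Q'$.

Fix a dyadic $\eta\in[h^q,1]$ and consider pairs with $\max(|Q|,|Q'|)\in(\eta/2,\eta]$. There are at most $\exp\{2\eta h^{-q}\log(e/\eta)\}$ of them. The summands are bounded by $Ch^{-p}$ and have variance at most $Ch^{-p}\eta^2$. Apply Bernstein's inequality with
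$$y=2\eta h^{-q}\log(e/\eta)+2\log n\ \le\ Ch^{-q}\min(1,\eta\log n).$$
The deviation is at most $C\eta(\epsilon+\epsilon^2\log n)\le C\eta\epsilon$. A union bound over the pairs and the $O(\log n)$ values of $\eta$ shows that $\Pr(E_w^c)\le C/n$ if $C_1$ is large.

From now on we work on $E_w$, and write $\tau=\tau_j$ and $\Gamma=\Gamma_j$.

*Step 1 exhausts the list.* Projecting the kernel of $H$ at mesh $t$ gives an operator of rank at most $Ct^{-q}$, with Hilbert–Schmidt error at most $Ct^s$. Hence $H$ has at most $Ct^{-q}+Ct^{2s}/\tau^2$ eigenvalues of modulus above $\tau/2$. For $t^{2s+q}\asymp\tau^2$ this number is at most $C\tau^{-2q/(2s+q)}$. Let $\Pi$ project onto the corresponding eigenvectors.

A difference $\delta$ of two sections has $\|\delta\|_2^2=\|\delta\|_1$. By (7) and $\tau\ge2C_1\epsilon$,
$$|\langle\delta,\hat H\delta\rangle|\le C\|\Pi\delta\|_2^2+\tau\|\delta\|_1.$$
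No two selected sections are $\tau$-close, so their images under $\Pi$ are $c\tau^{(1+\beta)/2}$-separated in a ball of radius $\sqrt3$. By comparison of volumes, there are fewer than $\exp(C_2\tau^{-\gamma})$ of them if $C_2$ is large. The procedure therefore stops because nothing remains.

Every listed section $e'$ is thus $\tau$-close to a selected $e$ with $D_\tau(e)\le D_\tau(e')+\tau^{1+\beta}$. Both conditions are closed in $L^1$ and the menu is finite, so the same holds for every section $e'$.

*Both arms in use.* Suppose that all of $\Omega$ is active at $w$. Take $e'=e^*$, let $e$ be as above, and put $\delta=e-e^*$. Since $\hat m^{e^*}\ge|B^*|-|\zeta|$,
$$D_\tau(e)\le D_\tau(e^*)+\tau^{1+\beta}\le\Gamma.$$
We have $\delta=(2e-1)|\delta|=-(2e^*-1)|\delta|$ and $\hat H\delta=\hat B^e-\hat B^{e^*}$. Therefore
$$\langle\delta,\hat H\delta\rangle=\int|\delta|\,(\hat m^e+\hat m^{e^*})\ \ge\ 2\tau\|\delta\|_1-D_\tau(e)-D_\tau(e^*).\tag{8}$$
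Closeness now gives $\tau\|\delta\|_1\le2\Gamma$, which proves the first claim.

It follows that $|\langle\delta,\hat H\delta\rangle|\le3\Gamma$ and, by (7), that $|\langle\delta,H\delta\rangle|\le4\Gamma$. The identity in (8) gives $\int|\delta|\,\hat m^{e^*}\le3\Gamma+D_\tau(e)\le4\Gamma$. Since $|B^*|\le2\hat m^{e^*}+(2|\zeta|-|B^*|)_+$, we obtain $\int|\delta||B^*|\le9\Gamma$. Hence
$$G(e^*)-G(e)=\int|\delta||B^*|-\tfrac12\langle\delta,H\delta\rangle\le11\Gamma.$$

*One arm in use.* If $u^*(w,\cdot)=a$ almost everywhere, take the added section with $u\equiv a$. On arm $a$ it differs from $e^*$ only where $|B^*|\le|\zeta|$. That set has measure at most $\Gamma/\tau$, and the integral of $|B^*|$ over it is at most $\Gamma$. The other arm affects neither dist nor $G$. ∎

*Proof (Theorem 1, upper bound).* Define
$$R_j=\max_{e\in\mathcal E_j,\ e'\in\mathcal E_{j-1}}\Big(\big|(\hat G_j-G)(e)-(\hat G_j-G)(e')\big|-\lambda_j\operatorname{dist}(e,e')\Big)_+.$$
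Condition on the first sample. The difference $\hat G_j(e)-\hat G_j(e')$ has bias at most $Ch_j^s\operatorname{dist}(e,e')\le\frac12\lambda_j\operatorname{dist}(e,e')$. Its summands are bounded by $Ch_j^{-p}$ and have variance at most $Ch_j^{-p}\operatorname{dist}(e,e')$. By (6),
$$ER_j\le\frac{C\tau_j^{-\gamma}}{nh_j^p\lambda_j}\le C\lambda_j\tau_j^\beta.$$

Let $(e_j)$ be any chain that agrees with $(\hat e_j)$ for $j<k$. Compare the two values of the criterion, replace each $\hat G_j$ by $G$, and telescope. This gives
$$G(e_J)-G(\hat e_J)+\sum_{j\ge k}\lambda_j\operatorname{dist}(\hat e_j,\hat e_{j-1})\le\sum_{j\ge k}\big\{2R_j+3\lambda_j\operatorname{dist}(e_j,e_{j-1})\big\}.\tag{9}$$
Take $k=0$ and the chain of Lemma 1. Since $\lambda_j\le C\lambda_{j-1}$ and $\Gamma_0\ge1$, on $E_w$ we get
$$G(d_w^*)-G(\hat d_w)\le C\Gamma_J+C\sum_{j=0}^J(R_j+\lambda_j\Gamma_j/\tau_j).$$
Off $E_w$ the left side is bounded. Taking expectations and integrating over $w$, the expected regret is at most
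$$\frac Cn+C\tau_J^{1+\beta}+Cn^{-\rho}\sum_{j=0}^J\tau_j^{\,\beta-\rho(\beta+\gamma)}.$$

Here $\tau_J^{1+\beta}\le C(\epsilon^{1+\beta}+n^{-1/2})$. Under the first alternative in (5), the exponent in the sum is positive and the last term is $O(n^{-\rho})$. Otherwise the exponent is nonpositive and $\beta+\gamma<q/s$. Using $\tau_j\ge\epsilon$ and $n^{-\rho}=\epsilon^{1+\rho q/s}$, the last term is then at most
$$C(J+1)\,\epsilon^{1+\beta+\rho(q/s-\beta-\gamma)}=O(\epsilon^{1+\beta}).\qquad∎$$

*Proof (Theorem 1, lower bounds).* We use Assouad's lemma (Tsybakov 2009, Theorem 2.12). Suppose laws are indexed by $\omega\in\{0,1\}^m$, and the $n$-sample Kullback–Leibler divergence between neighbours is bounded by a constant. Then every estimator $\hat\omega\in[0,1]^m$ has $\max_\omega E\|\hat\omega-\omega\|_1\ge cm$.

*First term.* Let $\phi_0$ be smooth on $\mathbb R$, supported in $[0,1]$, nonzero almost everywhere there, and odd about $1/2$. Divide $[0,1]^p$ into $m=h^{-p}$ cubes of side $h\asymp n^{-1/(2s+p)}$. Let $\phi_i$ be the product $\prod_k\phi_0(w_k)$ rescaled to cube $i$. If $p=0$, take $m=1$ and $\phi_1=1$.

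Use (3) with $\theta=ch^s\sum_i(2\omega_i-1)\phi_i$. These laws lie in the model, and neighbours have divergence $O(nh^{2s+p})=O(1)$. Let $\hat\omega_i$ be the $|\phi_i|$-weighted fraction of covariate values at which the estimated rule gives $\tilde a\tilde b=\operatorname{sgn}\phi_i$. By (4), the regret is at least $ch^{s+p}\|\hat\omega-\omega\|_1$. The minimax regret is therefore at least $ch^s\asymp n^{-\rho}$.

*Second term.* Let $\beta\le1$. We may assume $\beta<q/(2s+p)$, since otherwise the first term dominates. Put $k=p+q$, so that $k/\beta\ge\max(1,2s)\ge\lceil s\rceil$. Choose a decision whose covariate vector $V$ has dimension $k$.

Let $h=n^{-1/(2s+k)}$ and $r=h^{s\beta/k}$. Pack $m\asymp(r/h)^k$ disjoint balls of radius $h$ into $\{v\in[0,1]^k:\|v\|\le r\}$. Let $\varphi_i$ be the rescaling to ball $i$ of a smooth radial bump with range $[0,1]$, whose radial derivative is nonzero where its value lies in $[1/4,3/4]$. Define
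$$\mu_\omega(v)=c\Big\{h^s+(\|v\|-r)_+^{k/\beta}-2h^s\sum_i\omega_i\varphi_i(v)\Big\}$$
when the last coordinate of $v$ is below $1/2$, and $\mu_\omega=-c$ otherwise. Derivatives of the middle term of order $j\le\lceil s\rceil$ are $O(\|v\|^{k/\beta-j})$, so the Hölder norms are bounded.

Take $f_a\equiv1$. Let $Y$ be Bernoulli with mean $1/2$, plus $\mu_\omega(V)$ if the chosen treatment is given, plus $1/8$ if the other is given. The active blips of the other decision are bounded away from zero. In particular, if the chosen decision is the first, each arm receives at least a quarter of the subjects at every $w$, for large $n$.

The active blip of the chosen decision is $\mu_\omega$. For $t\ge ch^s/2$, the set $\{|\mu_\omega|\le t\}$ has measure at most $C(r+t^{\beta/k})^k\le Ct^\beta$. For smaller $t$ it lies inside the balls and has measure at most $Cr^kt/h^s\le Ct^\beta$, because $\beta\le1$. So (MA) holds.

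Neighbours have divergence $O(nh^{2s+k})=O(1)$. Let $\hat\omega_i$ be the fraction of subjects with $\varphi_i(V)\ge3/4$ from whom the estimated rule withholds the chosen treatment. The regret is at least $ch^{s+k}\|\hat\omega-\omega\|_1$. Assouad's lemma gives the bound $cr^kh^s=ch^{s(1+\beta)}$. ∎

*Proof (Theorem 2).* We have $\Psi_d(P)=P\varphi_d$ for the uniformly bounded functions $\varphi_d=c_d(A,L)Y/g$. Along a path $P_t$ with score $S$,
$$\Psi_d(P_t)=\Psi_d(P)+tP[S\varphi_d]+o(t)$$
uniformly in $d$. Let $d_t$ have regret at most $t^2$ under $P_t$. Then $\Psi_{d_t}(P)\to\Psi(P)$, so $\operatorname{dist}(d_t,d^*)\to0$ and $P[S\varphi_{d_t}]\to P[S\varphi_{d^*}]$. Bounding $\Psi(P_t)$ below with $d^*$ and above with $d_t$ gives the derivative $P[S\varphi_{d^*}]$.

*(a)* Theorem 1 and separation give $\operatorname{dist}(\hat d,d^*)=o_P(1)$. In this case (5) forces $\gamma<1$. Also $\lambda_j=n^{-1/2}2^{j(1+\gamma)/2}$ and $E\,\Gamma_J\le C\tau_J^2=o(n^{-1/2})$.

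Work on $E_w$, and let $(e_j)$ be the chain of Lemma 1. Since $G(e_J)-G(\hat e_J)\ge-C\Gamma_J$, inequality (9) with $k=0$ gives
$$\Lambda:=\sum_j\lambda_j\operatorname{dist}(\hat e_j,\hat e_{j-1})=O_P(n^{-1/2}).$$
The $\lambda_j$ grow geometrically, so the triangle inequality gives $\sum_k\lambda_k\operatorname{dist}(\hat e_{k-1},\hat d)\le C\Lambda$. For fixed $N$ and large $n$, some $k\in(N,2N]$ therefore has $\lambda_k\operatorname{dist}(\hat e_{k-1},\hat d)\le C\Lambda/N$.

Apply (9) to the chain $(\hat e_0,\dots,\hat e_{k-1},e_k,\dots,e_J)$. Bound $\operatorname{dist}(e_k,\hat e_{k-1})$ by passing through $d^*$ and $\hat d$. The regret is then at most
$$C\Gamma_J+3\lambda_{2N}\operatorname{dist}(\hat d,d^*)+C\sum_{j>N}(R_j+\lambda_j\Gamma_j/\tau_j)+C\Lambda/N.$$
After multiplication by $\sqrt n$, the first two terms are $o_P(1)$. The third has mean at most $C2^{-N(1-\gamma)/2}$, and the fourth is $O_P(1)/N$. Letting $N\to\infty$ proves (a).

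*(b)* We use the laws $P_\theta$ of (3), with $\chi$ equal to the sign if $\beta>1$. Let $\Theta_0$ consist of the $\theta$ that have Hölder norm below $1/8$ and vanish on some cube. Let $\Theta$ be its closure in the supremum norm. For each integer $N\ge1$, consider the open subsets of $\Theta$
$$\mathcal U_N=\big\{\theta:\ |\{\theta=0\}|<1/N\big\},$$
$$\mathcal V_N=\big\{\theta:\ P_\theta\big(|\psi_n-\Psi(P_\theta)|>Nn^{-\rho'}\big)>1/3\ \text{ for some }n\ge N\big\}.$$
If all these sets are dense, Baire's theorem gives a $\theta$ in all of them. This $\theta$ is nonzero almost everywhere, so $P_\theta$ is well separated by (4), and (b) follows. It remains to approximate a given $\theta\in\Theta_0$. Constants may now depend on $\theta$.

For $\mathcal U_N$, take a closed cube of volume below $1/N$ on which $\theta$ vanishes, and a smooth $\varphi$ that vanishes exactly on that cube. Then $\theta+t\varphi\in\mathcal U_N$ for all but countably many small $t$.

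For $\mathcal V_N$, fix $\rho''\in(\rho,\rho')$ and put $h=n^{-\rho''/s}$. Pack $m\asymp h^{-p}$ cubes of side $h$ into half of a cube on which $\theta$ vanishes, and let $\phi_i$ be bumps on them as above. For small $c$ and all $\omega\in[-1,1]^m$,
$$\theta_\omega=\theta+ch^s\sum_i\omega_i\phi_i\in\Theta_0.$$

Fix $k$. Since $|t|$ is not a polynomial, the Hahn–Banach theorem gives two distributions on $[-1,1]$ with the same first $k$ moments and different mean absolute values. Draw the $\omega_i$ independently from one or the other. By the law of large numbers, $\Psi(P_{\theta_\omega})$ concentrates to within $o(h^s)$ at two values that are at least $ch^s$ apart.

We next compare the two mixture laws of the data. Given the covariates and treatments, outcomes from different cubes are independent. In a cube with $n_i$ observations, the likelihood ratio against $P_\theta$ is $\prod_l(1+\omega_i\eta_l)$. Under $P_\theta$ the $\eta_l$ are independent, centred and bounded by $Ch^s$. Expand the product and use orthogonality and the matched moments. The two mixed likelihood ratios differ in squared $L^2$ norm by at most
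$$4\sum_{j>k}\binom{n_i}{j}(Ch^s)^{2j}.$$
Now $E\binom{n_i}j\le(nh^p)^j$, and $nh^{2s+p}=n^{1-\rho''/\rho}$ is a negative power of $n$. Summing over cubes, the total variation distance between the mixtures is $O\{m(nh^{2s+p})^{(k+1)/2}\}$. This tends to zero if $k$ is large enough.

For large $n$, some $\omega$ therefore makes $\psi_n$ err by at least $ch^s>Nn^{-\rho'}$ with probability above $1/3$. Then $\theta_\omega\in\mathcal V_N$, and $\theta_\omega\to\theta$ uniformly as $n\to\infty$. ∎

*Proof (Theorem 3).* *Lower bound.* Choose $t<r$ attaining $p$. Let $W=L_{S_t\cap S_r}$, and let $\chi=\operatorname{sgn}(2X-1)$ for a coordinate $X$ in $S_t\setminus S_r$. Take $f_a\equiv1$ and Bernoulli outcomes with mean
$$\tfrac12+\kappa\,\tilde a_r\chi+\theta(w)\,\tilde a_t\tilde a_r+\kappa\sum_{k\ne t,r}\tilde a_k,\qquad\kappa=\frac1{8T}.$$
Let $\theta$ range over the family used for the first term of Theorem 1. The rule of Sect. 2.1, with treatment $1$ at all other times, is optimal.

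At each time $k$ its signed blip is at least $2\kappa\pi_k$. For $k=r$ this uses $t\in\mathcal N_r$. Because $\phi_0$ is odd, the signs $\sigma(W)$ and $\chi$ are, given $L_{S_k}$, independent and each either fixed or fair. Thus $\pi_k$ is almost everywhere either zero or at least $1/4$, and the margin condition holds. The earlier application of Assouad's lemma gives $cn^{-\rho}$.

*Surrogates for optimal rules.* Put $s'=\min(s,1)$, $\alpha=3T+D/s'$ and $\beta'=\beta-T+1$, so that $\beta'>\alpha$. Fix a law in the model, its rule $d^*$, and $\tau\in(0,1]$. Choose functions $\bar F_a$ within $\tau$ of $F_a$ that take values in $\tau\mathbb Z$ and are constant on dyadic cubes of side $\asymp\tau^{1/s'}$.

Call $r$ a *successor* of $t$ if $r>t$ and $S_t\subset S_r$. We define a rule $d^\tau$ backwards in time by $d_t^\tau=I\{\bar B_t>0\}$. Here $\bar B_t$ results from three changes to the formula for $B_t^{d^*}$:

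1. For each successor $r$, compute $I_r$ from $d_r^\tau$ instead of $d_r^*$.
2. Replace $F_a$ by $\bar F_a$.
3. Replace the integral by an average over $N=\lceil\tau^{-3}\rceil$ fixed points.

Let $\eta_t$ be the measure of the pairs $(a,l)$ that are active at time $t$ and have $d_t^\tau\ne d_t^*$.

We claim that change 1 alters the product of indicators on a set of measure at most $\sum_{r>t}\eta_r$. Take a point outside the sets counted by these $\eta_r$, and let $r$ be the earliest successor whose factor changes there. The point is inactive at time $r$. Apart from a null set, some $k<r$ with $S_k\not\subset S_r$ therefore has $I_k=0$. Since $S_t\subset S_r$, this $k$ belongs to $\mathcal N_t$. Its factor has not changed, so both products are zero. This proves the claim.

By Markov's inequality, change 1 moves the blip by more than $\tau$ on a set of measure at most $C\sum_{r>t}\eta_r/\tau$. Change 2 moves it by at most $C\tau$. By Hoeffding's inequality and Fubini's theorem, the points in change 3 can be chosen so that it moves the blip by more than $\tau$ on a set of measure at most $Ce^{-c/\tau}$. The margin condition gives
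$$\eta_t\le C\tau^\beta+C\sum_{r>t}\eta_r/\tau,$$
and hence $\eta_t\le C\tau^{\beta'}$ for all $t$. The argument for the claim, applied to the product over all times, now gives
$$\operatorname{dist}(d^\tau,d^*)\le C\tau^{\beta'}.\tag{10}$$

*Counting surrogates.* Unwind the recursion. The function $c_{d^\tau}$ is determined pointwise by the tables $\bar F_a$, the cubes containing the averaging points, and at most $CN^T$ binary functions of $l$.

Each of these binary functions is an unreplaced factor $I_r$ in some $\bar B_t$, with all coordinates outside $S_t$, and possibly others, set to constants. It depends only on $l_{S_t\cap S_r}$. Since $r\in\mathcal N_t$ is not a successor of $t$, this involves at most $p$ coordinates.

Consider a product grid with $m$ points on each axis. As the law ranges over the model, the logarithm of the number of restrictions of $c_{d^\tau}$ to this grid is at most
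$$C(\tau^{-D/s'}+N)\log(2/\tau)+CN^Tm^p\le C\tau^{-\alpha}m^p.\tag{11}$$

*Estimating their values.* Let $\hat F_a(l)=P_n[\xi_aK_h(l,L)]$ with $h=1/m\asymp n^{-1/(2s+p)}$. Then $h^s\asymp n^{-\rho}$ and $m^p/n\asymp n^{-2\rho}$. For an offset $o\in[0,1)^D$, let $l_o(l)$ be the point with relative position $o$ in the cube of side $h$ containing $l$. For $|\phi|\le1$,
$$\int(\hat F_a-E\hat F_a)\phi=\int U_o(\phi)\,do,\qquad U_o(\phi)=(P_n-P)\big[\xi_a\,h^DK_h(l_o(L),L)\,\phi(l_o(L))\big].$$
The summands are bounded by $C$. Their variance is at most $C\eta_o(\phi)$, where $\eta_o(\phi)=\int|\phi\circ l_o|$ and $\int\eta_o(\phi)\,do=\|\phi\|_1$. Both $U_o(\phi)$ and $\eta_o(\phi)$ depend only on the restriction of $\phi$ to a product grid.

Let $\tau_j=2^{-j}$, and let $J$ now be the largest index with $\tau_J^{\beta'}\ge n^{-\rho}$. Write $c_{d^{\tau_J}}$ as the sum of $c_{d^{\tau_0}}$ and the increments $c_{d^{\tau_j}}-c_{d^{\tau_{j-1}}}$. By (10), the $j$th term $\phi$ has $\|\phi\|_1\le C\tau_j^{\beta'}$.

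For each $o$, apply (6) and (11) with $\lambda=n^{-\rho}\tau_j^{-(\alpha+\beta')/2}\le1$. Then integrate over $o$ and add the bias. Uniformly over all laws generating $\phi$, the error $|\int(\hat F_a-F_a)\phi|$ is bounded by a random variable with mean at most
$$C(n^{-\rho}+\lambda)\tau_j^{\beta'}+Cn^{-2\rho}\tau_j^{-\alpha}/\lambda\ \le\ Cn^{-\rho}\tau_j^{(\beta'-\alpha)/2}.$$
These bounds sum to $O(n^{-\rho})$. So $\sum_a\int\hat F_a\,c_d$ estimates the values of all surrogates $d^{\tau_J}$ uniformly at that rate.

Maximize this estimate to within $1/n$ over a countable dist-dense set of surrogates. By (10), the surrogate of the true law has regret $O(n^{-\rho})$. The selected rule therefore has expected regret $O(n^{-\rho})$. ∎

## 7 Notes and Further Reading

The $V$-optimal rule and its CV-TMLE are studied by van der Laan and Luedtke (2015) and LvdL, building on Murphy (2003) and Robins (2004). Luedtke and van der Laan (2016), Shi et al. (2020) and Whitehouse et al. (2025) extend inference to exceptional laws. These works use the backward-induction form of the optimal rule. The obstruction in Theorem 2(b) is of a different kind from the one they address, since it occurs at laws where the parameter is differentiable. Ritov and Bickel (1990) first showed that differentiability need not imply root-$n$ estimability.

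The closest statistical work without backward induction that we know of is Sakaguchi (2021). It shows that backward induction can fail for constrained classes of rules, and obtains the $n^{-1/2}$ minimax regret for VC classes by joint maximization. Luedtke and Chambaz (2020) obtain regret $o_P(n^{-1/2})$ for Donsker classes. Theorem 2(a) does not follow by applying their result to all rules with smooth boundaries: that class is Donsker only when $s>q-1$, whereas we need $s>q/2$. The second term in (2) is the rate of Audibert and Tsybakov (2007), and our lower bound for it adapts their construction. We are not aware of earlier minimax rates under smoothness and margin conditions for lists that are not nested.

That an action can signal information to a later decision is classical in team theory (Witsenhausen 1968). The failure of backward induction under limited memory is treated by Lauritzen and Nilsson (2001), and decomposing over $w$ is a simple case of the common information approach (Nayyar et al. 2013).

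Several proof devices are borrowed. Counting candidates through the leading eigenvectors of a quadratic form is subspace enumeration (Arora et al. 2010). Reconstructing an optimal assignment from its values on a small sample is the exhaustive sampling of Arora et al. (1999). Step 2 is a penalized form of chaining, in the spirit of Audibert and Bousquet (2007). The moment matching in Theorem 2(b) is that of Lepski et al. (1999) for the $L^1$ norm of a regression function.
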